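\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Minimax Exponent for Selecting the Interaction Order of a Regression under an Unknown Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how small a departure from a semiparametric regression model can be and still be found by some model selection procedure. The smaller model consists of all sums of $\alpha$-H\"older functions of $q$ regressors each. The larger one adds $s$-H\"older functions of $p>q$ regressors. The data are i.i.d., the errors have bounded conditional variance, and the density of the regressors is unknown, bounded above and away from zero, and not assumed to be smooth. For all such $q$, $p$, $\alpha$, and $s$, the smallest uniformly detectable $L^2$ departure is $n^{-\gamma^*+o(1)}$, where $\gamma^*=\min\{2s/(4s+p),\,\alpha/q\}$. The first term is the exponent for a known density. The second binds even if the errors are standard normal, the density is arbitrarily close to uniform, and the departure is a multiple of one known monomial. A split-sample series LM criterion, which uses $\alpha$ and an upper bound on $s$, attains $n^{-\gamma^*}$ up to logarithms. In particular, when all components are $s$-H\"older, an unknown design lowers the exponent for recovering an interaction of order $p$ exactly when $p>4s+2$.
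\end{abstract}

\section{Introduction}\label{introduction}

This paper studies the limits of selection among parametric, semiparametric, and nonparametric regression models. For additive models and models with interactions of a given order, it finds the power of the sample size at which a misspecification becomes detectable. It also gives a series-based criterion that attains this power.

The starting point is \citet{korolev_a}, who selects among such classes by penalizing the series Lagrange Multiplier (LM) statistic of \citet{korolev_b}. His consistency theorems hold the regression function fixed, and he leaves open the choice of the number of series terms and of the penalty. Consistency alone cannot guide these choices, because a fixed departure is eventually found under a wide range of them. To rank procedures, one needs to know how small a departure each can find and how small a departure any procedure could find.

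The answer is classical when the smaller model is parametric. An $s$-smooth departure in $p$ variables has the detection boundary $n^{-2s/(4s+p)}$. See \citet{ingster} and, for regression with $s>p/4$, \citet{gl02}. \citet{hs} and \citet{gl05} construct tests that adapt to $s$. For semiparametric null models there are many consistent tests, including those of \citet{hw}, \citet{gozalo}, \citet{sty}, and \citet{fj}.

Optimality results for such null models typically rely on one of two simplifications. The first is that the design is known. \citet{ads} test additivity in Gaussian white noise, and \citet{cd} treat composite null hypotheses in regression with uniform regressors. The null model can then be projected out exactly. The second is that the null model is smooth enough to be estimated with negligible error. For instance, \citet{bc} cover semiparametric null models whose estimation rate is at least as fast as the testing rate. With observational data the design is unknown, and with many regressors the null model is itself hard to estimate.

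I show that the answer changes when both simplifications are dropped. Let the smaller model contain all $\alpha$-smooth interactions of $q$ regressors, and let the departure consist of $s$-smooth interactions of $p>q$ regressors. If the density of the regressors is known only to be bounded above and away from zero, the boundary is
\begin{equation}\label{rate}
\max\left\{n^{-2s/(4s+p)},\; n^{-\alpha/q}\right\}
\end{equation}
up to a factor $n^{o(1)}$. The second term is the approximation error of a series with $n$ terms, so it is natural that series tests should face it. The main result is that every procedure faces it. This includes procedures based on matching, orthogonal moments, or higher-order bias corrections. To my knowledge, neither this lower bound for testing nor a test that attains \eqref{rate} over the whole range of smoothness has appeared before.

The lower bound rests on a simple mechanism. Nature draws a rough function from the smaller model and makes the regressors slightly more likely to fall where that function is close to a given interaction. Conditionally on the regressors, the mean of the function is then a ridge regression fit to the interaction. A linear combination of finitely many ridge fits equals the least squares fit. With slightly more than $n$ series terms, that fit reproduces the interaction at the sample points up to a negligible error. Data from the smaller model then look as if the interaction were present.

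Some ingredients of this argument come from earlier work. Priors that perturb the design and the regression function together go back to \citet{robins09}. The closest construction is that of \citet{al}, who study variance estimation under a rough design. From them I take the use of interpolation on small connected groups of observations and the reweighting of a prior to cancel the normalizing constant of a random density. They match moments, whereas I use an exact Gaussian calculation. \citet{deboi} note, for fixed designs, that exact restrictions from additivity come from closed circuits of design points. Estimation in interaction models is studied by \citet{stone}, and estimation in additive models under unknown dependent designs by \citet{fgl}.

The upper bound uses the criterion
\begin{equation}\label{msc}
MSC(c)=\max_{T,a}\frac{\xi_{c,T,a}-\kappa_n\left(\sqrt{r_{T,a}}+Nb_c^2\right)}{\sqrt{r_{T,a}}}.
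\end{equation}
Here $\xi_{c,T,a}$ is an LM type statistic for class $c$ with $r_{T,a}$ test functions, $N$ is half the sample size, and $b_c$ is the approximation error of the series form. The statistic multiplies scores from two halves of the sample, in the spirit of \citet{nr}. This allows almost $n$ terms in the restricted model and almost $n^2$ test functions.

Section~\ref{setup} defines the classes, the selection problem, and the criterion. Section~\ref{asymptotics} gives the upper and lower bounds. Section~\ref{testing} applies them to upward and downward testing, and Section~\ref{conclusion} concludes. All proofs are in Appendix~\ref{proofs}.

\section{Setup and Definitions}\label{setup}

\subsection{Classes of Models}

The number of regressors $d$ and a constant $B>1$ are fixed throughout.

\begin{assumption}\label{dgp}
The pairs $(Y_i,X_i)$, $i=1,\dots,n$, are i.i.d. The vector $X_i$ has a density $f$ on $[0,1]^d$ with $1/B\le f\le B$, and
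\[
Y_i=g(X_i)+\varepsilon_i,\qquad E[\varepsilon_i|X_i]=0,\qquad E[\varepsilon_i^2|X_i]\le B.
\]
\end{assumption}

A \emph{class} $c$ is a collection of nonempty subsets of $\{1,\dots,d\}$. Its model is the linear space $\mathcal L_c$ of functions
\begin{equation}\label{class}
g(x)=\theta_0+\sum_{j=1}^d\theta_jx_j+\sum_{S\in c}g_S(x_S)
\end{equation}
with square integrable $g_S$. Its \emph{order} is $q_c=\max_{S\in c}|S|$, with $q_\emptyset=0$. The class $c_q$ of all subsets of size $q$ is the interaction model of order $q$, and $c_0=\emptyset$.

\begin{example}
The class $c_0$ is the linear model, $\{\{1\}\}$ is a partially linear model, $c_1$ is the additive model, and $c_d$ is the nonparametric model. If $S_1$ and $S_2$ partition the regressors, then $\{S_1,S_2\}$ imposes additive separability between the two groups.
\end{example}

For $\alpha>0$, let $k=\lceil\alpha\rceil-1$. The $\alpha$-H\"older norm of a function is the largest of the sup norms of its partial derivatives of order at most $k$ and the H\"older constants, with exponent $\alpha-k$, of those of order $k$. Let $\mathcal H^\alpha$ be the ball of radius $B$ in this norm. Let $\mathcal G_c(\alpha)$ consist of the functions \eqref{class} with all $|\theta_j|\le B$ and all $g_S\in\mathcal H^\alpha$.

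I write $\|\cdot\|$ and $\dist$ for the norm and distance in $L^2([0,1]^d)$, and $|\cdot|$ for the Euclidean norm. By Assumption~\ref{dgp}, weighting by $f$ would change distances only by constant factors.

\subsection{Series Methods}

Fix an integer $R\ge2$. For a nonempty set $T\subseteq\{1,\dots,d\}$ and $a\in\{1,2,4,\dots\}$, divide the range of $x_T$ into $a^{|T|}$ equal cubes. Let $V_{T,a}$ be the space of functions of $x_T$ that are, on each cube, polynomials of degree less than $R$ in each variable. Let $P_{T,a}(x)$ be an orthonormal basis of this space in $L^2([0,1]^d)$. It has $r_{T,a}=(Ra)^{|T|}$ elements.

For a class with $q_c\ge1$, let $a_c$ be the largest power of two with $a_c^{q_c}\le n/\ln^2n$. The \emph{series form} $V_c$ is spanned by the affine functions and the spaces $V_{S,a_c}$, $S\in c$. Its approximation error over $\mathcal G_c(\alpha)$ is at most a constant times
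\[
b_c=a_c^{-\alpha}\asymp(\ln^2n/n)^{\alpha/q_c}.
\]
For $c=\emptyset$, the space $V_c$ consists of the affine functions and $b_c=0$.

\subsection{Model Selection Problem}

A procedure that selects the smallest correct class has to keep $c$ when it is correct and discard it when it is not. Fix $\alpha>0$, $s>0$, and $1\le p\le d$. Let $\mathcal P_0(c)$ be the set of distributions satisfying Assumption~\ref{dgp} with $g\in\mathcal G_c(\alpha)$. Let $\mathcal P_1(c,\rho)$ be the set of those with
\[
g=g_0+\sum_{|T|=p}\delta_T(x_T),\qquad g_0\in\mathcal G_c(\alpha),\quad\delta_T\in\mathcal H^s,\qquad\dist(g,\mathcal L_c)\ge\rho.
\]
The smallest achievable sum of the probabilities of overfitting and underfitting is
\[
\mathcal R_n(c,\rho)=\inf_{\varphi}\Big\{\sup_{P\in\mathcal P_0(c)}E_P[\varphi]+\sup_{P\in\mathcal P_1(c,\rho)}E_P[1-\varphi]\Big\}.
\]
The infimum is over all measurable functions $\varphi$ of the sample with values in $[0,1]$. A procedure that ignores the data achieves the value one.

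I call $\gamma^*$ the \emph{selection exponent} of $c$ if $\mathcal R_n(c,n^{-\gamma})\to0$ for every $\gamma\in(0,\gamma^*)$ and $\mathcal R_n(c,n^{-\gamma})\to1$ for every $\gamma>\gamma^*$.

\subsection{Model Selection Criterion}

Split the sample into two halves of size $N=\lfloor n/2\rfloor$, indexed by $l=1,2$. Within each half, regress $Y$ on the series form $V_c$ by least squares and call the residuals $\tilde\varepsilon_{li}$. Define
\[
\xi_{c,T,a}=\frac1N\Big(\sum_{i=1}^NP_{T,a}(X_{1i})\tilde\varepsilon_{1i}\Big)'\Big(\sum_{i=1}^NP_{T,a}(X_{2i})\tilde\varepsilon_{2i}\Big).
\]
No error is multiplied by itself, so the statistic needs no centering under heteroskedasticity. No Gram matrix of the test functions is inverted, so there can be more of them than observations.

The criterion is \eqref{msc} with $\kappa_n=\ln^2n$. The maximum runs over all nonempty $T$ and all powers of two $a$ with $a^{|T|}\le n^2/\ln^2n$. Class $c$ is \emph{retained} if $MSC(c)\le0$ and \emph{rejected} otherwise. The criterion depends on $\alpha$ and $R$, but not on $B$, $p$, or $s$.

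\section{Asymptotic Theory for Semiparametric Model Selection}\label{asymptotics}

The first result applies to every class.

\begin{theorem}\label{upper}
Let $c$ be any class and let $R\ge\max\{2,\alpha,s\}$. Then $c$ is retained with probability approaching one, uniformly over $\mathcal P_0(c)$. If
\begin{equation}\label{separation}
\frac{\rho_n}{(\ln^2n/n)^{2s/(4s+p)}+b_c\ln n}\to\infty,
\end{equation}
then $c$ is rejected with probability approaching one, uniformly over $\mathcal P_1(c,\rho_n)$.
\end{theorem}

The term $b_c$ comes from fitting the restricted model. Under the next assumption, no procedure can improve its exponent.

\begin{assumption}\label{spread}
The class $c$ has order $q\ge1$, and at least one of the following holds:
\begin{enumerate}[(a)]
\item $c$ contains all subsets of size $q$ of some set $U$ of size $q+1$;
\item $c$ contains two disjoint sets of size $q$.
\end{enumerate}
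\end{assumption}

Every interaction model $c_q$ with $1\le q<d$ satisfies (a). Additive separability between two groups of equal size satisfies (b). For $q\le2$, the assumption says exactly that no regressor enters all components of the largest dimension.

\begin{theorem}\label{lower}
Suppose that Assumption~\ref{spread} holds. Let $\delta(x)=\prod_{j\in U}x_j$ in case (a), and let $\delta$ be any fixed bounded measurable function in case (b). Fix $\epsilon>0$, and let $\mathcal Q(\theta)$ be the set of i.i.d.\ models
\[
Y_i=g_0(X_i)+\theta\,\delta(X_i)+\varepsilon_i,\qquad g_0\in\mathcal G_c(\alpha),\qquad\sup_x|f(x)-1|\le\epsilon,
\]
where $\varepsilon_i$ is standard normal and independent of $X_i$. If $\theta_n=O(n^{-\gamma})$ for some $\gamma>\alpha/q$, then
\[
\inf_\varphi\Big\{\sup_{P\in\mathcal Q(0)}E_P[\varphi]+\sup_{P\in\mathcal Q(\theta_n)}E_P[1-\varphi]\Big\}\to1.
\]
\end{theorem}

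The researcher in Theorem~\ref{lower} knows the error distribution and the exact form of the departure, and needs only to decide whether one coefficient is zero. The difficulty therefore does not come from searching over many alternatives. In case (b) it does not come from noise either, since the proof also covers $\varepsilon_i=0$.

Together with the classical lower bound, the two theorems give the main result. I use the convention $\alpha/0=\infty$.

\begin{theorem}\label{boundary}
Let $c$ be a class of order $q$, and let $\alpha,s>0$.
\begin{enumerate}[(i)]
\item If Assumption~\ref{spread} holds and $q<p\le d$, then the selection exponent of $c$ is
\[
\gamma^*=\min\left\{\frac{2s}{4s+p},\;\frac\alpha q\right\}.
\]
\item Without Assumption~\ref{spread}, suppose that some set of size $p$ is contained in no member of $c$ and that $\alpha/q\ge2s/(4s+p)$. Then the selection exponent of $c$ is $2s/(4s+p)$.
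\end{enumerate}
\end{theorem}

The next result shows that the term $\alpha/q$ is due to the unknown design. Its proof is standard, and I include it as a benchmark.

\begin{theorem}\label{known}
Suppose that some set of size $p$ is contained in no member of $c$. Restrict $\mathcal P_0(c)$ and $\mathcal P_1(c,\rho)$ to one known density satisfying Assumption~\ref{dgp}, which may depend on $n$. Then the selection exponent of $c$ is $2s/(4s+p)$ for every $\alpha>0$.
\end{theorem}

\begin{remark}
In the present notation, condition (3.4) of \citet{korolev_a} reads $nm^{-2\alpha/q}/\sqrt r\to0$, where $m$ counts the terms of the restricted model and $r$ counts the restrictions. The known-design rate calls for $r\asymp n^{2p/(4s+p)}$. With this $r$, the condition can be met by some $m\le n$ exactly when $\alpha/q>2s/(4s+p)$. Theorem~\ref{boundary}(i) shows that, for the classes it covers, this threshold is a feature of the problem and not of the LM statistic.
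\end{remark}

\begin{remark}\label{open}
Assumption~\ref{spread} excludes, among others, models with a single nonparametric component. Such a component can be removed by differencing two nearby observations. In variance estimation, differencing improves on the rate allowed by $n$ series terms \citep{robins08,al,dmrw}, so I do not expect the formula in Theorem~\ref{boundary}(i) to extend to those models. When Assumption~\ref{spread} fails and $\alpha/q<2s/(4s+p)$, Theorem~\ref{upper} still applies, but I do not determine the exponent.
\end{remark}

\section{Upward and Downward Testing Procedures}\label{testing}

I now use the criterion to select the interaction order. Take $\alpha=s$ and $R\ge\max\{2,s\}$, and treat the nonparametric class $c_d$ as always retained. The upward testing (UT) and downward testing (DT) procedures select
\[
\hat q^{UT}=\min\{q:c_q\text{ is retained}\},\qquad
\hat q^{DT}=\min\{q:c_q,\dots,c_d\text{ are all retained}\}.
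\]
For $1\le p\le d$, let
\[
\gamma_p=\min\left\{\frac{2s}{4s+p},\;\frac s{p-1}\right\}.
\]

\begin{theorem}\label{order}
Let $\hat q$ be $\hat q^{UT}$ or $\hat q^{DT}$, and consider distributions that satisfy Assumption~\ref{dgp}.
\begin{enumerate}[(i)]
\item For $0\le p\le d$, $P(\hat q\le p)\to1$ uniformly over those with $g\in\mathcal G_{c_p}(s)$.
\item For $1\le p\le d$ and $\gamma<\gamma_p$, $P(\hat q=p)\to1$ uniformly over those with $g\in\mathcal G_{c_p}(s)$ and $\dist(g,\mathcal L_{c_{p-1}})\ge n^{-\gamma}$.
\item For $1\le p\le d$ and $\gamma>\gamma_p$, no selection procedure has both property (i) at order $p-1$ and property (ii) at order $p$.
\end{enumerate}
\end{theorem}

The second term of $\gamma_p$ is strictly the smaller one when $p>4s+2$. In that range, recovering an interaction of size $\rho$ takes $\rho^{-(p-1)/s+o(1)}$ observations, against $\rho^{-2-p/(2s)+o(1)}$ under a known design. When $p$ is large relative to $s$, ignorance of the design almost doubles the exponent of the required sample size.

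\section{Conclusion}\label{conclusion}

This paper finds the minimax exponent for selecting the interaction order of a H\"older regression function when the density of the regressors is known only to be bounded above and away from zero. The boundary is the larger of the classical testing rate and the error of approximating the smaller model with $n$ series terms. It is attained, up to the exponent, by fitting almost $n$ terms, scanning up to almost $n^2$ test functions, and using a penalty that reflects both the standard deviation of the statistic and the approximation error.

Three questions remain. The first is the exact subpolynomial factor when $n^{-\alpha/q}$ dominates. The second is how the boundary moves toward the known-design rate as the density becomes smoother. The third is the exponent for the classes in Remark~\ref{open}. The results are asymptotic, and I have not studied the finite sample behavior of the criterion.

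\appendix

\section{Proofs}\label{proofs}

The letter $C$ denotes constants that may change from line to line. They do not depend on $n$ or on the particular distribution within the class under consideration.

\subsection{The Upper Bound}

Let $\Pi_{T,a}$ and $\Pi_c$ be the orthogonal projections of $L^2([0,1]^d)$ onto $V_{T,a}$ and $V_c$. The projections onto $V_{T,a}$ and onto $\mathrm{span}\{1,x_j\}$ are tensor products of univariate projections. The ranges of the univariate projections form a chain: constants, affine functions, and piecewise polynomials on $1,2,4,\dots$ intervals. Hence all these projections commute. They are also uniformly bounded in the sup norm.

For commuting orthogonal projections $\Pi_1,\dots,\Pi_k$, the projection onto the sum of their ranges is
\begin{equation}\label{telescope}
I-\prod_{i\le k}(I-\Pi_i)=\sum_{i\le k}\Pi_i\prod_{j<i}(I-\Pi_j).
\end{equation}
Thus $\Pi_c$ is uniformly bounded in the sup norm and commutes with every $\Pi_{T,a}$. Since $\|w\|_\infty^2\le Cr_{T,a}\|w\|^2$ on $V_{T,a}$, \eqref{telescope} also gives
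\begin{equation}\label{supnorm}
\|w\|_\infty^2\le C(n/\ln^2n)\|w\|^2\qquad\text{for }w\in V_c.
\end{equation}
Taylor's theorem and the sup norm bounds give, for $g_0\in\mathcal G_c(\alpha)$ and $\delta_T\in\mathcal H^s$,
\begin{equation}\label{approx}
\|(I-\Pi_c)g_0\|_\infty\le Cb_c,\qquad\|(I-\Pi_{T,a})\delta_T\|_\infty\le Ca^{-s}.
\end{equation}

Fix a pair $(T,a)$ from the criterion. Write $r=r_{T,a}$, $\tau=\sqrt r/N$, and $K(x,x')=P_{T,a}(x)'P_{T,a}(x')$. The kernel $K$ is bounded by $Cr$ and vanishes unless $x_T$ and $x_T'$ lie in the same cube. Let $\mathbf K$ be the matrix with entries $K(X_{1i},X_{2j})$. For $N$-vectors $v_1$ and $v_2$, put $[v_1,v_2]=N^{-2}v_1'\mathbf Kv_2$. For a random $N$-vector $v$, put $\|v\|_*^2=E|v|^2/N$.

Let $M_l$ be the residual projection matrix for $V_c$ in half $l$. For a function $u$, let $\mathbf u_l$ be the vector of its values in half $l$. Then
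\[
\xi_{c,T,a}/N=[M_1\mathbf g_1+M_1\varepsilon_1,\;M_2\mathbf g_2+M_2\varepsilon_2].
\]

Let $\mathcal E$ be the event that, for all pairs $(T,a)$ and both halves, every cube contains at most $C(N/r_{T,a}+\ln n)$ observations. There are at most $Cn^2$ cubes, each of probability at most $C/r_{T,a}$. For a large enough constant in the definition of $\mathcal E$, Bernstein's inequality gives $P(\mathcal E)\to1$ uniformly.

\begin{lemma}\label{moments}
Let $v_l$ be a function of the regressors in half $l$. Then
\begin{enumerate}[(i)]
\item $E\big|[v_1,v_2]\big|\le C\|v_1\|_*\|v_2\|_*$;
\item $E\big([M_1\varepsilon_1,M_2\varepsilon_2]^2\big)\le C\tau^2$;
\item $E\big([M_1\varepsilon_1,v_2]^2\,1_{\mathcal E}\big)\le C\tau\|v_2\|_*^2$, and likewise with the halves exchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the Cauchy--Schwarz inequality,
\[
E\sum_{i,j}|\mathbf K_{ij}v_{1i}v_{2j}|\le\Big(E\sum_{i,j}|\mathbf K_{ij}|v_{1i}^2\Big)^{1/2}\Big(E\sum_{i,j}|\mathbf K_{ij}|v_{2j}^2\Big)^{1/2}.
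\]
The conditional mean of $|\mathbf K_{ij}|$ given either half is at most $C$, and the claim follows.

(ii) Given the regressors, the second moment is at most $B^2N^{-4}$ times the squared Frobenius norm of $M_1\mathbf KM_2$. That squared norm is at most $\sum_{i,j}\mathbf K_{ij}^2$, and $E[\mathbf K_{ij}^2]\le B^2r$.

(iii) Given the regressors, the second moment is at most $BN^{-4}|\mathbf Kv_2|^2$. Suppose that the second half satisfies the bounds that define $\mathcal E$. Integrating over the first half gives
\[
E\big[|\mathbf Kv_2|^2\,\big|\,\text{half }2\big]\le BN\sum_{j,j'}K(X_{2j},X_{2j'})v_{2j}v_{2j'}\le CN(N+r\ln n)|v_2|^2.
\]
Finally, $1/N+r\ln n/N^2\le C\tau$ because $1\le\sqrt r\le Cn/\ln n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $\bar g=(I-\Pi_c)g$, so that $M_l\mathbf g_l=M_l\bar{\mathbf g}_l$.

Under $\mathcal P_0(c)$, \eqref{approx} gives $\|M_l\mathbf g_l\|_*\le Cb_c$. By Lemma~\ref{moments},
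\[
E\big[|\xi_{c,T,a}|1_{\mathcal E}\big]\le CN(b_c^2+b_c\sqrt\tau+\tau)\le C(\sqrt{r}+Nb_c^2).
\]
There are $O(\ln n)$ pairs $(T,a)$. By Markov's inequality, the probability of rejection is at most $C\ln n/\kappa_n+1-P(\mathcal E)$, which tends to zero.

Now take a distribution in $\mathcal P_1(c,\rho_n)$ and let $\Delta=\|\bar g\|$. Since $V_c\subset\mathcal L_c$, we have $\Delta\ge\rho_n$. Choose a power of two $a\asymp(n/\kappa_n)^{2/(4s+p)}$. For large $n$, the criterion includes $(T,a)$ for every $T$ of size $p$. For these pairs, \eqref{separation} implies
\begin{equation}\label{small}
\kappa_n(\tau+b_c^2)+a^{-2s}=o(\Delta^2).
\end{equation}

\emph{Step 1: a bounded population residual.} Fix a small $\eta>0$. Constants written $C_\eta$ may depend on it, and the others do not. Define
\[
u^{0}=\bar g,\qquad w^k=\Pi_c(fu^k),\qquad u^{k+1}=u^k-w^k/B.
\]
Then $w^{k+1}=\Pi_c((1-f/B)w^k)$, so $\|w^k\|\le B(1-B^{-2})^k\Delta$. Stop after a number of steps that depends only on $\eta$ and $B$. Because $\Pi_c$ is bounded in the sup norm, this gives a function $u$ with
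\begin{equation}\label{u}
u-\bar g\in V_c,\qquad\Delta\le\|u\|\le C\Delta,\qquad\|u\|_\infty\le C_\eta,\qquad\|\Pi_c(fu)\|\le\eta\Delta.
\end{equation}

\emph{Step 2: some set $T$ carries the signal.} Since $u=\bar g+\Pi_cu$,
\[
\int fu\bar g=\int fu^2-\int\Pi_c(fu)\,u\ge(B^{-1}-C\eta)\Delta^2.
\]
Apply \eqref{telescope} to the projections $\Pi_{T,a}$ with $|T|=p$. This gives $\bar g=\sum_T\bar g_T+e$, where $\bar g_T\in V_{T,a}$, $\|\bar g_T\|\le\Delta$, and $e=\prod_T(I-\Pi_{T,a})\bar g$. By commutativity and \eqref{approx}, $\|e\|\le C(b_c+a^{-s})=o(\Delta)$. Therefore
\[
\int fu\bar g\le\Delta\sum_{|T|=p}\|\Pi_{T,a}(fu)\|+o(\Delta^2).
\]
For small $\eta$ and large $n$, some nonrandom $T$ thus satisfies $\|\Pi_{T,a}(fu)\|^2\ge\Delta^2/C_0$, where $C_0$ does not depend on $\eta$. Fix this $T$.

\emph{Step 3: the leading term.} We have $[\mathbf u_1,\mathbf u_2]=S_1'S_2$, where $S_l=N^{-1}\sum_iP_{T,a}(X_{li})u(X_{li})$. The vectors $S_1$ and $S_2$ are i.i.d. Their mean $\mu$ satisfies $|\mu|=\|\Pi_{T,a}(fu)\|$, and their covariance matrix satisfies $\Sigma\preceq C_\eta I/N$. Hence
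\begin{equation}\label{product}
E[S_1'S_2]=|\mu|^2,\qquad\mathrm{Var}(S_1'S_2)=2\mu'\Sigma\mu+\tr(\Sigma^2)\le C_\eta(|\mu|^2/N+r/N^2).
\end{equation}
By \eqref{small}, $[\mathbf u_1,\mathbf u_2]\ge\Delta^2/(2C_0)$ with probability approaching one.

\emph{Step 4: the effect of fitting.} Let $W(x)$ be an orthonormal basis of $V_c$. By \eqref{supnorm}, $|W(x)|^2\le Cn/\ln^2n$. Let $\mathcal F_l$ be the event that $\sum_iW(X_{li})W(X_{li})'\succeq NI/(2B)$.

I use the matrix Chernoff inequality of \citet{tropp}. Consider a sum of independent positive semidefinite $m\times m$ matrices of norm at most $Z$, and let $\lambda$ be the smallest eigenvalue of its mean. The inequality states that the sum has an eigenvalue below $\lambda/2$ with probability at most $me^{-\lambda/(8Z)}$. Here $\lambda\ge N/B$ and $m,Z\le Cn/\ln^2n$, so $P(\mathcal F_l)\to1$.

Let $v_l=(I-M_l)\mathbf u_l1_{\mathcal F_l}$. By \eqref{u},
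\[
\|v_l\|_*^2\le2B\,E\Big|\frac1N\sum_iW(X_{li})u(X_{li})\Big|^2\le C\|\Pi_c(fu)\|^2+\frac{C\|u\|^2}{\ln^2n}\le C\eta^2\Delta^2
\]
for large $n$. On $\mathcal F_l$ we have $M_l\mathbf g_l=M_l\mathbf u_l=\mathbf u_l-v_l$. Expand $\xi_{c,T,a}/N$ accordingly.

By Lemma~\ref{moments}(i), the terms $[v_1,\mathbf u_2]$, $[\mathbf u_1,v_2]$, and $[v_1,v_2]$ have total mean absolute value at most $C\eta\Delta^2$. By parts (ii) and (iii), the three terms that contain errors are $O_p(\Delta\sqrt\tau+\tau)=o_p(\Delta^2)$. Thus $\xi_{c,T,a}/N\ge\Delta^2/(4C_0)$ with probability at least $1-C\eta-o(1)$. By \eqref{small}, the class is then rejected. All bounds are uniform over $\mathcal P_1(c,\rho_n)$, and $\eta$ is arbitrary.
\end{proof}

\subsection{The Lower Bound}

The first lemma turns interpolation of the sample into indistinguishability. It does not use the structure of interaction models.

Fix an integer $D$. For each $n$, a \emph{local system} consists of an index set $\Lambda$ with at most $n^D$ elements and measurable maps
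\[
A(x)\in\{-1,0,1\}^{D\times\Lambda},\qquad y(x)\in[-D,D]^D,\qquad w(x)\in[-D,D]^D.
\]
The matrix $A(x)$ is required to have at most $D$ nonzero columns, and $w(x)'y(x)=\delta(x)$. For $\beta\in\mathbb R^\Lambda$, define $g_\beta(x)=w(x)'A(x)\beta$. Thus $A(x)\beta=y(x)$ implies $g_\beta(x)=\delta(x)$.

Let $\mathbf A$ and $\mathbf y$ stack the $A(X_i)$ and the $y(X_i)$. Call two observations \emph{linked} if some column is nonzero in both of their matrices. The connected components of the resulting graph are called \emph{groups}. Different groups use disjoint sets of columns.

\begin{lemma}\label{hiding}
Suppose that, for some constant $m_0$, the event
\[
\mathcal I=\Big\{\text{all groups have at most $m_0$ members, and }\min_\beta|\mathbf A\beta-\mathbf y|\le1\Big\}
\]
has probability approaching one, uniformly over densities $f\le2$. Then for large $n$ there are priors $\pi_+$ and $\pi_-$ on pairs $(f,\zeta)$, with $\zeta\in\mathbb R^\Lambda$, that have the following properties.
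\begin{enumerate}[(i)]
\item Under both priors, $\sup_x|f(x)-1|\le C/\ln n$ and $\max_\ell|\zeta_\ell|\le(\ln n)^C$.
\item Let $\theta_n\to0$. Given $(f,\zeta)$, draw $n$ i.i.d.\ observations with regressor density $f$ and independent standard normal errors. Let the regression function be $\theta_ng_\zeta$ under $\pi_+$ and $\theta_ng_\zeta+\theta_n\delta$ under $\pi_-$. Then the total variation distance between the two marginal distributions of the sample tends to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: least squares as a combination of ridge fits.} On $\mathcal I$, the matrix $G=\mathbf A\mathbf A'$ is block diagonal. Its blocks have size at most $m_0D$ and integer entries of absolute value at most $D$. There are finitely many such symmetric blocks. Let $\mu_1,\dots,\mu_L$ list all their positive eigenvalues. This list does not depend on $n$.

Put $\epsilon_l=l/\ln^3n$ for $l=1,\dots,L$, and define
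\[
Q(\mu)=1-\prod_{l=1}^L\frac{1-\mu/\mu_l}{1+\epsilon_l\mu}.
\]
Then $Q(0)=0$ and $Q(\mu_l)=1$ for every $l$. On $\mathcal I$, therefore, $Q(G)$ is the orthogonal projection onto the column space of $\mathbf A$. Partial fractions give
\begin{equation}\label{ridge}
Q(\mu)=\sum_{l=1}^L\lambda_l\frac{\epsilon_l\mu}{1+\epsilon_l\mu},\qquad
\lambda_l=\frac{\prod_{k}\big(1+1/(\epsilon_l\mu_k)\big)}{\prod_{k\ne l}(1-k/l)}=O\big((\ln n)^{3L}\big).
\end{equation}

\emph{Step 2: the priors.} Let $\Gamma$ be the standard normal distribution of $\boldsymbol\beta=(\beta^1,\dots,\beta^L)\in(\mathbb R^\Lambda)^L$. For $\sigma\in\{+1,-1\}$, define
\[
F_\sigma(x;\boldsymbol\beta)=\exp\Big\{-\frac12\sum_{l=1}^L\epsilon_l\,\big|A(x)\beta^l-\sigma y(x)\big|^2\Big\},\qquad
Z_\sigma(\boldsymbol\beta)=\int F_\sigma(x;\boldsymbol\beta)\,dx.
\]
Draw $\boldsymbol\beta$ from the probability measure proportional to $Z_\sigma^n\,d\Gamma$, and set
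\[
f=F_\sigma/Z_\sigma,\qquad\zeta=\frac12\sum_l\lambda_l\beta^l,\qquad g=\theta_n\Big(g_\zeta+\frac{1-\sigma}2\,\delta\Big).
\]
These priors are truncated at the end of the proof.

The joint density of $(\boldsymbol\beta,X_1,\dots,X_n)$ with respect to $\Gamma$ and Lebesgue measure is proportional to $\prod_iF_\sigma(X_i;\boldsymbol\beta)$. This has two consequences. First, the substitution $\boldsymbol\beta\mapsto-\boldsymbol\beta$ shows that the marginal distribution of the regressors does not depend on $\sigma$. Second, given the regressors, the vectors $\beta^l$ are independent, and
\begin{equation}\label{posterior}
\beta^l\,|\,X_1,\dots,X_n\sim\mathcal N\Big(\sigma\epsilon_l\mathbf A'(I+\epsilon_lG)^{-1}\mathbf y,\;(I+\epsilon_l\mathbf A'\mathbf A)^{-1}\Big).
\end{equation}

\emph{Step 3: the density is nearly uniform.} By Jensen's inequality,
\[
\int Z_\sigma^n\,d\Gamma\ge\exp\Big\{n\iint\ln F_\sigma\,dx\,d\Gamma\Big\}\ge e^{-Cn/\ln^3n}.
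\]
The prior probability that $Z_\sigma\le1/2$ is therefore at most $2^{-n}e^{Cn/\ln^3n}$, which tends to zero. If $Z_\sigma>1/2$, then $f\le2$ because $F_\sigma\le1$. Hence $\mathcal I$ has marginal probability approaching one.

On $\mathcal I$, each coordinate of the mean in \eqref{posterior} involves at most one group and is bounded by $C$. Each coordinate has variance at most one. A union bound over at most $Ln^D$ coordinates shows that the event
\[
\mathcal J=\Big\{\max_{l,\ell}|\beta^l_\ell|\le\ln n\Big\}
\]
has probability approaching one. On $\mathcal J$ we have $|\ln F_\sigma|\le C/\ln n$ everywhere. Together with \eqref{ridge}, this gives the bounds in (i).

\emph{Step 4: the outcomes.} Let $\mathbf W$ be the block diagonal matrix with blocks $w(X_i)'$. Its operator norm is bounded. The vector with entries $g(X_i)$ equals $\theta_n\mathbf W(\mathbf A\zeta+\frac{1-\sigma}2\mathbf y)$. By \eqref{ridge} and \eqref{posterior}, it is normal given the regressors, with mean
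\[
\frac{\theta_n}2\,\mathbf W\Big\{\mathbf y-\sigma\big(I-Q(G)\big)\mathbf y\Big\}
\]
and a covariance matrix that does not depend on $\sigma$. On $\mathcal I$, the two means differ in norm by at most
\[
C|\theta_n|\min_\beta|\mathbf A\beta-\mathbf y|\le C|\theta_n|.
\]
Adding the errors gives two normal distributions with a common covariance matrix that is at least $I$. Their total variation distance is at most $C|\theta_n|$. If $\mathbf A\beta=\mathbf y$ has an exact solution, the two distributions coincide even before the errors are added.

The regressors have the same distribution for both values of $\sigma$, and $\mathcal I$ has probability approaching one. So the total variation distance between the two distributions of the sample tends to zero. Conditioning each prior on $\mathcal J$ changes these distributions by $o(1)$ and yields $\pi_+$ and $\pi_-$.
\end{proof}

\begin{lemma}\label{interpolation}
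Let $c$ and $\delta$ be as in Theorem~\ref{lower}. Fix $\eta>0$, and let $J=\lceil n^{(1+\eta)/q}\rceil$. There are local systems that satisfy the hypothesis of Lemma~\ref{hiding} and have the following property. Every $g_\beta$ is a sum of functions $g_S(x_S)$, $S\in c$, each with $\alpha$-H\"older norm at most $CJ^\alpha\max_\ell|\beta_\ell|$.
\end{lemma}

\begin{proof}
Put $h=1/J$, so that $nh^q\le n^{-\eta}$. Let $\phi$ be the cardinal B-spline of order $k_0=\lceil\alpha\rceil+2$. It is nonnegative, is supported on $[0,k_0]$, has $\lceil\alpha\rceil$ continuous derivatives, and satisfies
\begin{equation}\label{bspline}
\sum_{z\in\mathbb Z}\phi(t-z)=1,\qquad\sum_{z\in\mathbb Z}(z+k_0/2)\,\phi(t-z)=t;
\end{equation}
see \citet{deboor}.

For a set $S$ of coordinates and a \emph{node} $z\in\mathbb Z^S$, let $\Phi_z(x)=\prod_{j\in S}\phi(Jx_j-z_j)$. Call $z$ \emph{active} at $x$ if $\lfloor Jx_j\rfloor-k_0<z_j\le\lfloor Jx_j\rfloor$ for all $j\in S$. Inactive nodes have $\Phi_z(x)=0$. Only nodes that are active somewhere in the unit cube are used.

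For $k\le\lceil\alpha\rceil$, the derivatives of order $k$ of $\sum_z\beta_z\Phi_z$ are bounded by $CJ^k\max_z|\beta_z|$. Hence its $\alpha$-H\"older norm is at most $CJ^\alpha\max_z|\beta_z|$.

\emph{Step 1: the systems.} In case (a), use nodes in $\mathbb Z^U$. Let $\Lambda$ be the set of axis-parallel lines through these nodes. For each node $z$ active at $x$, the system $A(x)\beta=y(x)$ has the equation
\[
\sum_{\ell\ni z}\beta_\ell=\delta_z,\qquad\text{where }\delta_z=\prod_{j\in U}h(z_j+k_0/2).
\]
The corresponding entry of $w(x)$ is $\Phi_z(x)$. By \eqref{bspline}, $w(x)'y(x)=\delta(x)$. A line in direction $j$ is identified by the remaining coordinates $z_{-j}$, and \eqref{bspline} also gives
\[
g_\beta=\sum_{j\in U}\sum_{z_{-j}}\beta_{(j,z_{-j})}\Phi_{z_{-j}}.
\]
The $j$th summand depends only on $x_{U\setminus\{j\}}$, as required.

In case (b), let $S_1$ and $S_2$ be the two disjoint sets, and let $\Lambda$ be the disjoint union of their nodes. Let $z^1$ and $z^2$ be the lexicographically first nodes of the two kinds that are active at $x$. The system has the equation $\beta_{z^1}+\beta_{z^2}=\delta(x)$, with weight one. For $k=1,2$ and every other active $S_k$-node $z$, it has the equation $\beta_z-\beta_{z^k}=0$, with weight $\Phi_z(x)$. Then $w(x)'y(x)=\delta(x)$ and $g_\beta=\sum_{z\in\Lambda}\beta_z\Phi_z$.

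In both cases, adding zero rows gives a local system with $D$ independent of $n$.

\emph{Step 2: groups are small.} Assume from now on that $f\le2$. Two linked observations are within $Ch$ of each other in at least $q$ coordinates. Given one of them, this has probability at most $Ch^q$. A group with more than $m_0$ members contains a tree on $m_0+1$ observations. Such a group thus exists with probability at most $Cn(nh^q)^{m_0}$. Fix $m_0>1/\eta$, so that this probability tends to zero.

The quantity $\min_\beta|\mathbf A\beta-\mathbf y|^2$ is a sum of separate minima, one for each group. It remains to bound the contribution of the groups with at most $m_0$ members.

\emph{Step 3: interpolation in case (b).} Consider a group with $m\le m_0$ members. For $k=1,2$, divide it into $S_k$-clusters, which are the connected components of the relation of sharing an active $S_k$-node. Let $m_k$ be their number. Form a bipartite multigraph whose vertices are the clusters and in which each observation is an edge joining its two clusters. This multigraph is connected.

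If it is a tree, we can assign numbers to its vertices so that the two ends of each edge $i$ sum to $\delta(X_i)$. Giving each active node the number of its cluster then solves the equations of the group exactly.

If it is not a tree, then $m_1+m_2\le m$. Because $S_1$ and $S_2$ are disjoint, $m$ given observations form such a configuration with probability at most
\[
Ch^{q(m-m_1)+q(m-m_2)}\le Ch^{qm}.
\]
The expected number of these groups is at most $C\sum_{m=1}^{m_0}(nh^q)^m$, which tends to zero. So $\mathbf A\beta=\mathbf y$ has an exact solution with probability approaching one.

\emph{Step 4: interpolation in case (a).} In this case the equations need not be solvable, and I bound the residual instead. Consider a group with at most $m_0$ members.

Fix $j\in U$. The $j$th coordinates of the active nodes of an observation form an interval of $k_0$ integers. Merge intersecting intervals within the group until they are disjoint, and call the results \emph{$j$-clusters}. Each has at most $m_0k_0$ elements. The active nodes of an observation lie in a product of clusters, one for each $j\in U$, which I call its \emph{box}. Several observations may have the same box.

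Two distinct boxes are \emph{$j$-neighbors} if they differ only in their $j$-cluster. If they are, the same lines in direction $j$ pass through both. If they are not, no line in direction $j$ passes through both.

The \emph{degree} of a box within a family of boxes is the number of directions in which it has a neighbor in that family. Let $t\in\{0,\dots,q+1\}$ be the largest minimum degree of a nonempty family of the group's boxes. Call $t$ the \emph{type} of the group. I claim that
\begin{equation}\label{residual}
\text{a group of type $t$ contributes at most }Ch^{2(q+1-t)}.
\end{equation}

Repeatedly remove a box of smallest degree, and then reverse the order of removal. In the resulting order, each box has earlier neighbors in at most $t$ directions. Call its other directions \emph{free}. Start from $\beta=0$ and process the boxes in this order. I maintain the following property: on every box, the residual $\delta_z-\sum_{\ell\ni z}\beta_\ell$ is a polynomial in $hz$, affine in each coordinate, with bounded coefficients.

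Expand the residual on the current box around one of its nodes $z^0$ as
\[
\sum_{S\subseteq U}e_S\prod_{j\in S}h(z_j-z_j^0),\qquad|e_S|\le C.
\]
If $S$ omits a free direction, choose one such direction $j$. The term indexed by $S$ is constant along the lines in direction $j$. Add its value to $\beta_\ell$ for every line $\ell$ in direction $j$ through the box. This removes the term from the current box and leaves all earlier boxes unchanged. On each later box it subtracts either the same polynomial or nothing. Since $hz$ is bounded and there are at most $m_0$ boxes, the property is maintained.

Every remaining term contains all free directions, of which there are at least $q+1-t$. On the current box, each factor $h(z_j-z_j^0)$ is $O(h)$. The final residual on every box is therefore $O(h^{q+1-t})$. A group has a bounded number of equations, so \eqref{residual} follows.

\emph{Step 5: counting groups in case (a).} I claim that the expected number of groups of type $t$ with at most $m_0$ members is at most $Cnh^{t-1}$. This is trivial for $t\le1$.

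For $t\ge2$, take a family of boxes in which all degrees are at least $t$. We may assume that it is connected under the neighbor relation. List its boxes so that each one after the first is a neighbor of an earlier one. Call a box \emph{new} if it has a cluster that no earlier box has. The first box is new.

Consider the last new box, and suppose that its $j$-cluster has not appeared before. This box has at least $t-1$ distinct neighbors in directions other than $j$. They share its $j$-cluster, so they come later in the list. Hence they are not new.

Choose one observation from each box. This gives a sequence of $m\le m_0$ distinct observations. Each one after the first has at least $q$ coordinates that lie within $Ch$ of the same coordinate of some earlier observation. For at least $t-1$ of them, this holds for all $q+1$ coordinates in $U$. Conditioning successively, the expected number of such sequences is at most
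\[
C\sum_{m\le m_0}n^mh^{q(m-1)+t-1}\le Cnh^{t-1}.
\]
Different groups give different sequences, which proves the claim.

By \eqref{residual}, the expected total contribution of the groups with at most $m_0$ members is at most
\[
C\sum_{t=0}^{q+1}nh^{t-1}h^{2(q+1-t)}\le Cnh^q\to0.
\]
Markov's inequality and Step 2 complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Choose $\eta>0$ with $(1+\eta)\alpha/q<\gamma$, and apply Lemmas~\ref{interpolation} and~\ref{hiding}. Under both priors, the components of $g_0=\theta_ng_\zeta$ have $\alpha$-H\"older norm at most
\[
Cn^{-\gamma}n^{(1+\eta)\alpha/q}(\ln n)^C\to0,
\]
and $\sup_x|f(x)-1|\to0$. For large $n$, the two priors are therefore supported on $\mathcal Q(0)$ and $\mathcal Q(\theta_n)$. The sum of the two worst-case error probabilities of any $\varphi$ is at least one minus the total variation distance between the two mixtures. That distance tends to zero.
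\end{proof}

\subsection{The Selection Exponent}

The next lemma is the argument of \citet{ingster}, adapted to the present classes.

\begin{lemma}\label{classical}
Suppose that a set $T$ of size $p$ is contained in no member of $c$, and let $\rho_n=o(n^{-2s/(4s+p)})$. Then $\mathcal R_n(c,\rho_n)\to1$, even if $f$ is known.
\end{lemma}

\begin{proof}
Take a smooth function $\psi$ with compact support in $(0,1)$ such that $\int\psi=\int t\psi(t)\,dt=0$ and $\int\psi^2=1$. Let $J=\lceil n^{2/(4s+p)}\rceil$. For independent uniform signs $\omega_z$, $z\in\{0,\dots,J-1\}^T$, put
\[
g_\omega(x)=\rho_n\sum_z\omega_z\prod_{j\in T}\psi(Jx_j-z_j).
\]
This function is orthogonal to $\mathcal L_c$ and has norm $\rho_n$. Its $s$-H\"older norm is at most $C\rho_nJ^s$, which tends to zero.

Let $Y_i\in\{-1,1\}$ have conditional mean $0$ under the null and $g_\omega(X_i)$ under the alternative. For an independent copy $\omega'$ of $\omega$, we have $\int fg_\omega g_{\omega'}=\rho_n^2\sum_zm_z\omega_z\omega_z'$ with constants $0\le m_z\le BJ^{-p}$. The second moment of the likelihood ratio of the mixture is
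\[
E\Big(1+\int fg_\omega g_{\omega'}\Big)^n\le\prod_z\cosh(n\rho_n^2m_z)\le\exp(B^2n^2\rho_n^4J^{-p})\to1.
\]
Hence the total variation distance between the mixture and the null tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{boundary}]
In both parts, if $\gamma<\min\{2s/(4s+p),\alpha/q\}$, then $\rho_n=n^{-\gamma}$ satisfies \eqref{separation}. Theorem~\ref{upper} gives $\mathcal R_n(c,n^{-\gamma})\to0$. If $\gamma>2s/(4s+p)$, Lemma~\ref{classical} gives $\mathcal R_n(c,n^{-\gamma})\to1$. Its hypothesis holds in part (i) because $p>q$.

It remains to treat $\gamma>\alpha/q$ in part (i). Let $\delta=\prod_{j\in U}x_j$, where in case (b) $U$ is any set of size $q+1$. The function $\prod_{j\in U}(x_j-1/2)$ is orthogonal to $\mathcal L_c$ but not to $\delta$, so $\dist(\delta,\mathcal L_c)>0$. Put $\theta_n=n^{-\gamma}/\dist(\delta,\mathcal L_c)$ and $\epsilon=1-1/B$. Since $p\ge q+1$, for large $n$ we have $\mathcal Q(0)\subset\mathcal P_0(c)$ and $\mathcal Q(\theta_n)\subset\mathcal P_1(c,n^{-\gamma})$. Theorem~\ref{lower} completes the proof.
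\end{proof}

\begin{proof}[Proof of Theorem~\ref{known}]
Lemma~\ref{classical} gives the lower bound. For the upper bound, let $\rho_n=n^{-\gamma}$ with $\gamma<2s/(4s+p)$, and choose $a\asymp n^{2/(4s+p)}$. In $L^2(f)$, project the space $\sum_{|T|=p}V_{T,a}$ onto the orthogonal complement of $\mathcal L_c$. Let $\Psi(x)$ be an $L^2(f)$-orthonormal basis of the image. It has $r\le Ca^p$ elements.

The vectors $S_l=N^{-1}\sum_i\Psi(X_{li})Y_{li}$ have covariance matrix at most $CI/N$, because $E[Y_i^2|X_i]\le C$. Their mean $\mu$ is zero under the null. Under the alternative, \eqref{approx} gives
\[
|\mu|\ge B^{-1/2}\rho_n-Ca^{-s}=B^{-1/2}\rho_n(1-o(1)).
\]
Reject when $S_1'S_2>\rho_n^2/(4B)$. Since $a^{p/2}/N=o(\rho_n^2)$, the calculation in \eqref{product} and Chebyshev's inequality show that both error probabilities tend to zero uniformly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{order}]
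(i) If $g\in\mathcal G_{c_p}(s)$ and $q\ge p$, then $g\in\mathcal G_{c_q}(s)$ after $B$ is multiplied by a constant. The criterion does not depend on $B$. By Theorem~\ref{upper}, all of $c_p,\dots,c_d$ are retained with probability approaching one.

(ii) For every $q<p$, the distribution belongs to $\mathcal P_1(c_q,n^{-\gamma})$, and $\gamma<\min\{2s/(4s+p),s/q\}$. By Theorem~\ref{upper}, all of $c_0,\dots,c_{p-1}$ are rejected with probability approaching one. Combine this with (i).

(iii) Apply the lower bound from the proof of Theorem~\ref{boundary} to $c_{p-1}$, using case (a) of Assumption~\ref{spread} when $p\ge2$. Each alternative regression function in that argument depends on only $p$ regressors and has $s$-H\"older norm tending to zero. It therefore lies in $\mathcal G_{c_p}(s)$ for large $n$. A procedure $\hat q$ with both properties would give a test $1\{\hat q\ge p\}$ whose two error probabilities vanish on these distributions, which contradicts the lower bound.
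\end{proof}

\end{document}
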